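# The Computational Price of Censored Demand in Multiproduct Inventory Systems

Claude

*Autonomous unpublished manuscript*

We study a lost-sales inventory system in which $n$ products share a warehouse and demand is seasonal, unknown, and arbitrarily correlated across products. The benchmark is the optimal dynamic policy. For seasons of fixed length, a firm that observes demand can learn an $\epsilon$-optimal policy in time polynomial in $n$ and $1/\epsilon$. We show what changes when it observes only sales. First, we give an algorithm, DDS, whose running time and sample size are polynomial in $n$ for every fixed $\epsilon$. Second, we prove under a standard cryptographic assumption that no algorithm is also polynomial in $1/\epsilon$, even for four-period seasons. In particular, no polynomial-time algorithm has regret $\mathrm{poly}(n)K^{1-c}$ over $K$ seasons, for any $c>0$. The obstacle is computational: on the same instances, sales data give bounded regret to a firm with unlimited computing time.

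*Key words:* inventory, multi-product, censored demand, seasonal demand, approximation scheme, computational complexity

## 1. Introduction

Shi, Chen and Duenyas (2016) showed that a firm whose products share a warehouse can learn the optimal policy from sales alone, using a fast algorithm with square-root regret. In their experiments it did almost as well as a method that was shown the lost demand. Their analysis rests on stationarity, which makes one fixed order-up-to vector optimal.

With time-varying demand, which goes back to Veinott (1965), today's leftovers can crowd out tomorrow's best sellers. The optimal policy then solves an $n$-dimensional dynamic program that depends on the joint law of demand. The warehouse also limits what can be learned about this law, because the firm cannot raise all stock levels high enough to see all demands at once.

**Model overview and research issue.** We repeat the $T$-period system of Shi et al. (2016) for $K$ seasons. Each period of the season has its own unknown joint demand law. We ask whether sales data can still replace demand data when the learning algorithm must run in polynomial time.

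**Main results and contributions.** Fix the season length $T\ge4$. Call a policy $\epsilon$-optimal if its loss per season is at most $\epsilon$ times the capacity times the largest unit margin or holding cost. The number of seasons and operations needed to learn such a policy is as follows.

| Data | Seasons and operations | Result |
|---|---|---|
| Demand | $\mathrm{poly}(n,1/\epsilon)$ suffice | Theorem 1 (standard) |
| Sales | $(2n/\epsilon)^{O(\epsilon^{-7})}$ suffice | Theorem 2 |
| Sales | $\mathrm{poly}(n,1/\epsilon)$ do not suffice | Theorem 3 |

Theorem 3 assumes pseudorandom functions computable by small formulas, which exist if factoring Blum integers is hard. Under the subexponential form of that assumption, the lower bound becomes $\exp(\epsilon^{-c})$ for some $c>0$. The exponential dependence in Theorem 2 is then necessary, up to the power of $\epsilon$.

To our knowledge, Theorem 2 is the first polynomial-time approximation scheme for this problem that uses only sales. Likewise, Theorem 3 appears to be the first proof that censoring can make an efficiently learnable inventory problem computationally intractable. Section 6 shows that the hardness needs all four of censoring, seasonality, correlation and shared capacity.

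Both results concern what is possible in principle. The exponent in Theorem 2 is large, the hard instances are artificial, and we do not settle whether the lower bound extends to $T=2$ or $3$.

**Relevant literature.** We draw on four lines of work.

*Inventory learning with censored demand.* Huh and Rusmevichientong (2009) and Besbes and Muharremoglu (2013) found that censoring costs little for one product, given a lost-sales indicator when demand is discrete. The multi-product result of Shi et al. (2016) has been extended by Hihat et al. (2023), Guo et al. (2026) and Pineci and Xu (2026), whose benchmarks are fixed or slowly varying stock vectors. Gong and Simchi-Levi (2024) treat cyclic demand for one product with lost sales and for several products with backlogging. Han et al. (2026) and Qin et al. (2026) obtain sharp guarantees for the censored single-product dynamic program. General reinforcement learning methods apply to our model, but they scale with the number of inventory states (Mao et al. 2020) or with an effective dimension of the demand support (Wan et al. 2024). Both can be exponential in $n$.

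*Multistage stochastic programming.* With a fixed number of stages and uncensored samples, sample average approximation is efficient (Shapiro 2006, Swamy and Shmoys 2012). Cetin et al. (2025) handle long horizons for packing problems, given a simulator of the uncertainty. Sales data do not provide such a simulator.

*Lagrangian relaxation and conditioning.* DDS enforces capacity in conditional expectation, as in Adelman and Mersereau (2008) and Brown and Zhang (2022). The latter assume an exogenous signal given which the subproblems are independent. DDS creates its own signal from the sales of a few randomly chosen products. The fact that conditioning on random coordinates removes most correlation is due to Montanari (2008) and Barak et al. (2011).

*Cryptographic limits on learning.* This line includes Kearns and Valiant (1994), Angluin and Kharitonov (1995) and, for reinforcement learning, Golowich et al. (2024). Our encoding combines the branching programs of Barrington (1989), their randomization by Kilian (1988) and Feige et al. (1994), and an all-or-nothing mask in the spirit of Canetti et al. (2000). It acts like a one-time program (Goldwasser et al. 2008). The new step is to make an ordinary warehouse enforce the single use and reward the correct output.

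**General notation.** Superscripts index products. The operations $\vee$, $\wedge$ and $(\cdot)^+$ act componentwise. For a set $S$ of coordinates, $v(S)=\sum_{i\in S}v^i$. Distances between probability laws are in total variation.

## 2. Multi-Product Inventory Systems with Seasonal Demand

**Random demand.** A season has periods $t=1,\dots,T$, and the warehouse has capacity $M$.

**Assumption 1.** *Demand vectors are independent across periods and seasons. In period $t$ of every season, the demand $D_t$ has the same law $P_t$, which is an arbitrary law on $[0,M]^n$.*

**System dynamics and objectives.** Each season starts with $x_1=0$. In period $t$ the firm raises its inventory $x_t$ to a level $y_t\ge x_t$ in
$$\Gamma=\{y\in\mathbb R^n_+:\|y\|_1\le M\}.$$
It observes the sales $y_t\wedge D_t$ and carries over $x_{t+1}=(y_t-D_t)^+$. Stock left at the end of the season is salvaged at cost.

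Let $h\ge0$ be the vector of holding costs, and let $b\ge0$ be the lost-sales penalties minus the purchasing costs. We call $b^i$ the margin of product $i$. Up to a term that no policy affects, minimizing cost is the same as maximizing the sum of the profits
$$r(y,d)=\sum_i r^i(y^i,d^i),\qquad r^i(y,d)=b^i(y\wedge d)-h^i(y-d)^+ .$$
Put $B=\max_i(b^i\vee h^i)$. Statements about running time assume rational data of polynomial bit length.

**Clairvoyant optimal policy.** Let $V_{T+1}=0$ and
$$Q_t(y)=\mathbb E\big[r(y,D_t)+V_{t+1}((y-D_t)^+)\big],\qquad V_t(x)=\max_{y\in\Gamma,\ y\ge x}Q_t(y). \tag{1}$$
The regret $\mathcal R_K$ of an algorithm is $KV_1(0)$ minus its expected profit over $K$ seasons.

**Lemma 1.** *For $x,x'\in\Gamma$, we have $V_t(x)-V_t(x')\le 2B(T-t+1)\|(x'-x)^+\|_1$.*

The following standard result is our point of comparison. Proofs not given in the main text are in the Electronic Companion.

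**Theorem 1.** *Suppose the firm observes demand. For each fixed $T$, there is an algorithm with running time polynomial in $n$ and $K$ and with $\mathcal R_K=O\big(T^3BM\sqrt{nK\log(2nK)}\big)$.*

## 3. A Nonparametric Data-Driven Policy Based on Sentinel Products

In Sections 3 and 4 we choose units so that $B=M=1$. For an integer $1/\gamma\ge2$, set
$$m=\gamma^{-6},\quad \delta=\frac{\gamma}{2Tm},\quad \eta=\frac\delta n,\quad C=1-\gamma,\quad J=\frac n{\gamma^2},\quad \zeta=\frac{\gamma^2}n .$$
The *grid* consists of the multiples of $\eta$ in $[0,1]$. Let $\tilde D_t$ be $D_t$ rounded down to the grid. Sales at a grid vector $y$ reveal $\tilde D_t\wedge y$.

A *probe* is a grid vector $a\in\Gamma$ whose nonzero entries are at least $\delta$. Its *signal* is $\sigma=\tilde D_t\wedge a$. We write $\bar a^i=a^i\vee\delta$ and $d^i=\tilde D^i_t\wedge\bar a^i$.

A *belief* $\mu=(\mu^1,\dots,\mu^n)$ lists a law on the grid for each inventory level $x^i$. Each $\mu^i$ is either a point mass or supported on $[0,\delta]$, and the means sum to at most $C$. We apply $\mathbb E_\mu$ only to sums of single-product functions. Let $\mathcal Y(\mu)$ be the convex set of ordering rules $y=(y^i(x^i))_i$ with $x^i\le y^i(x^i)\le1$ and $\mathbb E_\mu\|y\|_1\le C$.

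**Data-Driven Sentinel Algorithm (DDS).**

**Step 0. (Experiments.)** For each period $t$ and probe $a$, spend $N_0$ seasons in which the only order is $a$, placed in period $t$. Record the empirical law of the signal.

For a probe with $\|a\|_1\le1-\delta$, estimate the joint law of $(\sigma,d^i)$ as follows. Draw $\sigma$ from the empirical law for $a$. If $a^i>0$, put $d^i=\sigma^i$. Otherwise use the probe obtained by raising $a^i$ to $\delta$, and draw $d^i$ from its empirical conditional law given $\sigma$. If $\sigma$ never occurred there, put $d^i=0$. Write $\hat{\mathbb E}$ for expectation under these estimates.

**Step 1. (Planning.)** Call $\mathrm{Plan}(1,\mu,0)$ with $\mu$ concentrated at zero, and store the tree of recursive calls. A call with $t=T+1$ returns the zero function. For $t\le T$, the call $\mathrm{Plan}(t,\mu,w)$ performs the following round for $j=1,\dots,J$.

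(a) *Base-stock levels.* Using the functions $\varphi_l$ from earlier rounds, solve
$$\max_{y\in\mathcal Y(\mu)}\ \sum_{l<j}\mathbb E_\mu\varphi_l(y)-\frac{Tn}{\gamma}\,\mathbb E_\mu\|y\|_2^2. \tag{2}$$
The solution has the form $y=x\vee s$. Let $s_j$ be $s$ rounded down to the grid.

(b) *Sentinels.* Call product $i$ *large* if $x^i\vee s_j^i$ can exceed $\delta$ under $\mu$. This level is then deterministic, and we take it as $\bar a^i$. For other products take $\bar a^i=\delta$. Put $\theta=(w+s_j)\wedge\bar a$.

Draw $\ell$ uniformly from $\{0,\dots,m-1\}$. Draw $\ell$ *sentinel* products independently, with probabilities proportional to $\theta$ (draw none if $\theta=0$). The probe $a_j$ equals $\bar a^i$ on large products and sentinels, and zero elsewhere.

(c) *Recursion.* For each grid vector $\sigma\le a_j$, let $\mu_\sigma^i$ be the law of $(x^i\vee s_j^i-d^i)^+$. Here $x^i\sim\mu^i$, and $d^i$ independently has its estimated law given $\sigma$. Let $U_\sigma=\sum_iU_\sigma^i$ be the function returned by $\mathrm{Plan}(t+1,\mu_\sigma,w+s_j)$.

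(d) *Cut.* For $0\le y\le\bar a^i$, define
$$\psi^i(y;\sigma,d)=r^i(y,d)+U^i_\sigma((y-d)^+). \tag{3}$$
Extend it linearly to $[\bar a^i,1]$ with its left slope at $\bar a^i$. Put $\varphi_j^i(y)=\hat{\mathbb E}\,\psi^i(y;\sigma,d^i)$ and $\varphi_j(y)=\sum_i\varphi^i_j(y^i)$.

After the last round, let $\bar\varphi$ be the average of the $J$ cuts. Return $U(x)=\sum_iU^i(x^i)$, where
$$U^i(x)=\frac{\lambda C}{n}+\max_{x\le y\le1}\{\bar\varphi^i(y)-\lambda y\} \tag{4}$$
and $\lambda\in[0,1]$ minimizes $\mathbb E_\mu U$.

**Step 2. (Virtual inventory levels.)** In each later season, start at the root of the tree with virtual inventory $x_1=0$. In period $t$, choose a round $j$ of the current call uniformly at random. Set $y_t=x_t\vee s_j$ and $x_{t+1}=(y_t-\tilde D_t)^+$. Move to the call indexed by $j$ and $\sigma=\tilde D_t\wedge a_j$.

**Step 3. (Implemented inventory levels.)** If $\|y_t\|_1>1-\gamma/2$, declare an *overflow* and order nothing more in this season. Otherwise order up to $y_t$, and also raise to at least $\delta$ every product that has been a sentinel in this season, including the current period.

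### 3.1. Overview of DDS and Its Properties

The virtual policy of Step 2 respects capacity only on average, given the signals. This makes planning separable across products. The sentinels absorb most of the correlation, so total inventory stays close to its conditional mean. We record four properties.

**(P1) The plan is well defined.** Attach a Lagrange multiplier to the capacity constraint in (2). Each $y^i(x^i)$ then maximizes one strictly concave function over $[x^i,1]$, which gives the form $x\vee s$ with $\|s\|_1\le C$. Also $\|a_j\|_1\le C+(m-1)\delta\le1-\delta$. Each $\mu_\sigma$ is a belief, since it is a point mass for large products and is supported on $[0,\delta]$ for the others.

**(P2) The virtual level satisfies $y_t\le\theta$, and $\|\theta\|_1\le T$.** By induction, either $\mu^i$ is the point mass at the virtual inventory $x_t^i$, or both lie in $[0,\delta]$. Hence $y_t^i=\bar a^i$ for large products and $y_t^i\le\delta$ for the others. Moreover, $y_t$ is at most the sum $w+s_j$ of the base-stock vectors used so far.

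**(P3) Step 3 is feasible.** Sentinels add at most $Tm\delta=\gamma/2$ to total stock. Since $D_t\ge\tilde D_t$, the actual leftover never exceeds the next implemented level. Until an overflow, the implemented level is a grid vector above $y_t\vee a_j$, so sales reveal $\sigma$ and $x_{t+1}$. The actual profit in such a period is at least $r(y_t,\tilde D_t)-\gamma/2$.

**(P4) Estimation errors add.** Let $\mathcal E$ be the event that every empirical law in Step 0 is within $\zeta/3$ of the truth. On $\mathcal E$, the triangle inequality puts each estimated law of $(\sigma,d^i)$ within $\zeta$ of the truth.

By (P2), the path through the tree and the virtual stock of one product $i$ form a Markov chain driven by $(\sigma,d^i)$. Using the estimates therefore changes the law of this chain by at most $T\zeta$. Under the estimates, the law of $x_t^i$ given the path is $\mu^i$.

## 4. Performance Analysis of the Data-Driven Algorithm

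**Theorem 2.** *Under Assumption 1, for every $\epsilon\in(0,1)$, DDS with $\gamma=1/\lceil41T^6/\epsilon\rceil$ and a suitable $N_0$ uses only sales and satisfies*
$$\mathcal R_K\le BM(\epsilon K+2TK_0),\qquad K_0=(2nT/\epsilon)^{\mathrm{poly}(T)\,\epsilon^{-7}} .$$
*It performs at most $K_0$ operations per season.*

The theorem follows from two lemmas. Both are conditional on any outcome of Step 0 in $\mathcal E$.

**Lemma 2.** *The virtual policy satisfies $\mathbb E\sum_t r(y_t,\tilde D_t)\ge V_1(0)-14T^2\gamma$.*

**Lemma 3.** *The probability of an overflow in a given season is at most $12T^4\gamma$.*

*Proof of Theorem 2.* There are at most $(1+n/\eta)^{1/\delta}$ probes, each with at most $(1+1/\eta)^{1/\delta}$ signals. By Hoeffding's inequality, some $N_0$ polynomial in these numbers and in $T/\zeta$ gives $\mathbb P(\mathcal E)\ge1-\gamma$. The tree has depth $T$ and branching at most $J(1+1/\eta)^{1/\delta}$. All cuts are piecewise linear with breakpoints on the grid, so (2) is a convex quadratic program. Thus the number of experiments and the computation are both at most $K_0$.

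A season loses at most $2T$. This covers the experiments and the failure of $\mathcal E$. In a season with an overflow, the virtual profit is at most $T^2$ by (P2), and the actual profit is at least $-T$. By (P3) and the two lemmas, each season after Step 0 loses in expectation at most
$$2T\gamma+14T^2\gamma+T\gamma/2+2T^2\cdot12T^4\gamma\le41T^6\gamma\le\epsilon.\qquad\blacksquare$$

### 4.1. Bound on Profit – Lagrangian Cuts (Proof of Lemma 2)

Let $W_t$ be the value functions (1) for demand $\tilde D_t$ and capacity $C$. For a call $\mathrm{Plan}(t,\mu,w)$, let $\hat\Pi$ be the expected profit of the virtual policy from that call onward. It is computed product by product, under the estimates, starting from $\mu$.

**Lemma 4.** *On $\mathcal E$, the function $U$ returned by the call satisfies:*

*(a) $U(x)\ge W_t(x)-4T(T-t+1)n\zeta$ whenever $\|x\|_1\le C$;*

*(b) $\mathbb E_\mu U\le\hat\Pi+5T(T-t+1)\gamma$.*

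The linear extension in (3) is what handles censoring. It bounds the value of stock levels that the probe cannot see, and it leaves the value of the levels in use unchanged.

### 4.2. Bound on Overflow – Conditioning on Sentinels (Proof of Lemma 3)

Fix a round of a call, just before its sentinels are drawn. Give the set $\Omega=\{(i,v):0\le v<\theta^i\}$ Lebesgue measure. For $\alpha=(i,v)$, put $X_\alpha=\mathbf 1\{\tilde D_t^i>v\}$.

**Lemma 5.** *With the expectation taken over the sentinels and the signal,*
$$\mathbb E\iint_{\Omega^2}\big|\mathrm{Cov}(X_\alpha,X_{\alpha'}\mid\sigma)\big|\,d\alpha\,d\alpha'\le\frac{T^2}{4\sqrt m}.$$

This bound controls the conditional variance of total inventory, and it does not depend on $n$.

## 5. A Lower Bound for All Efficient Algorithms

**Assumption 2.** *A randomized algorithm, running in time polynomial in $k$, outputs a Boolean formula $F:\{0,1\}^k\to\{0,1\}$ with the following property. Every randomized polynomial-time algorithm with query access distinguishes $F$ from a uniformly random function with advantage tending to zero.*

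*The strong form requires the same for algorithms running in time $\exp(k^{c_0})$, for some $c_0>0$.*

Assumption 2 is the existence of pseudorandom functions in $\mathrm{NC}^1$. Naor and Reingold (2004) derive it from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption.

**Theorem 3.** *Under Assumption 2, there are instances indexed by $k$ and $F$, with $T=4$, $n$ polynomial in $k$, $M\le n^2$, $B=18$ and integer demands, that have the following properties.*

*(a) Consider any randomized algorithm that sees sales and lost-sales indicators and runs in time polynomial in $n$ and $K$. For every polynomial $K=K(n)$ and all large $k$, some $F$ gives*
$$\mathcal R_K\ge\frac K{240\,n}.$$
*Under the strong form, there is $c_1>0$ such that this holds whenever $K$ and the running time are at most $\exp(n^{c_1})$.*

*(b) An algorithm with unlimited computing time that sees only sales has $\mathcal R_K\le1$ for all $F$ and $K$.*

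*Only $P_2$ depends on $F$, and its single-product marginals do not.*

Part (a) excludes every polynomial-time guarantee of the form $BM\,\mathrm{poly}(n)K^{1-c}$. It also gives $\mathcal R_K/(KBM)>1/(5000n^3)$. Taking this last quantity as $\epsilon$ yields the lower bounds stated in Section 1.

The construction uses one period for each of four tasks:

1. Period 1 leaves a random string $\omega$ in the warehouse.
2. In period 2 the firm decides whether to stock one product, which is worthwhile exactly when $F(\omega)=1$. Demand then leaves an encoding of $F(\omega)$ in the warehouse.
3. In period 3 the optimal order decodes it.
4. Period 4 charges for any inconsistency through lost space.

A full demand vector allows $F$ to be evaluated everywhere. A sales vector allows it to be evaluated only once.

### 5.1. A Random String That Evaluates $F$ Only Once

By Barrington (1989), a polynomial-size formula can be written as a polynomial-length product of permutations of five elements. Precisely, there are a polynomial $L(k)$, a fixed 5-cycle $g$, and permutations $g_{l,\beta}\in S_5$ depending on $F$, such that
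$$\prod_{l=1}^Lg_{l,\omega_{j(l)}}=\begin{cases}g,&F(\omega)=1,\\ \mathrm{id},&F(\omega)=0.\end{cases} \tag{5}$$
By inserting identities, we may assume that $j(l)$ cycles through $1,\dots,k$ and that $k$ divides $L$. For $k\ge2$, we draw a random bit string $\xi$ in three stages.

1. *Labels.* Let $\pi_0=\pi_L=\mathrm{id}$, and let $\pi_1,\dots,\pi_{L-1}$ be independent and uniform in $S_5$. For $j\le k$ and $\beta\in\{0,1\}$, label $(j,\beta)$ lists the permutations $\pi_{l-1}^{-1}g_{l,\beta}\pi_l$ with $j(l)=j$, using seven bits for each.
2. *Payloads.* Split each label into $k$ uniformly random shares whose sum modulo 2 is the label. Put share $j$ of label $(j,\beta)$ in payload $(j,\beta)$. Put each share $j'\ne j$ in both payloads $(j',0)$ and $(j',1)$.
3. *Masks.* Let $\nu$ be the total number of payload bits. Set $\tau=\nu+k$, $N=(k+3)\tau$ and $A=k(N+2)$. Draw uniform strings $R_{j\beta}\in\{0,1\}^N$ and $R_0\in\{0,1\}^A$. For each bit of payload $(j,\beta)$, draw a fresh uniform row in $\{0,1\}^{N+A}$. Mask the bit by adding, modulo 2, the inner product of that row with $(R_{j\beta},R_0)$.

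The string $\xi$ has three kinds of positions.

- *Block* $(j,\beta)$ holds $R_{j\beta}$ and two marker bits, which are $01$ or $10$ with equal probability.
- The *key* positions hold $R_0$.
- The *public* positions, $P$ in number, hold the rows and the masked bits.

The $3A$ block and key positions are *private*. Let $I$ be the set of all positions. Let $I(\omega)$ consist of the key positions, the public positions and the blocks $(j,\omega_j)$. Let $e$ be the string equal to $\xi$ on $I(\omega)$ and zero elsewhere.

A *branching program* is an acyclic graph with a source and two sinks, labeled 0 and 1. Each non-sink node reads one input bit and has one outgoing arc for each value of that bit.

**Lemma 6.**

*(a) Each bit of $\xi$ is uniform.*

*(b) There is a branching program $\mathrm{Dec}$ with at least $L$ non-sink nodes, independent of $F$ and constructible in polynomial time, such that $\mathrm{Dec}(e)=F(\omega)$ always.*

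*(c) Fix any set of at most $2A$ private positions. The joint law of $\xi$ on this set and on the public positions can be sampled, within distance $2^{-k}$, in polynomial time with at most one query to $F$.*

### 5.2. Decoding by Linear Tests

We introduce a nonnegative variable $v^i$ for each $i\in I$, a *bet* variable $v^0$, and further variables called *wires*. A *test* is a set $S$ of variables, which we want to satisfy $v(S)=1$.

A node $u$ of $\mathrm{Dec}$ that reads bit $i$ has wires $f_{u0},f_{u1}$ for its two arcs, and wires $c_u,s_{u0},s_{u1}$. It has the tests
$$\{v^i,c_u\},\qquad\{f_{u0},s_{u0},v^i\},\qquad\{f_{u1},s_{u1},c_u\}. \tag{6}$$
Let $\mathrm{in}(u)$ be the set of wires of arcs entering $u$. The source also has the test $\{f_{u0},f_{u1}\}$. Every other non-sink node has a wire $o_u$ and the tests
$$\mathrm{in}(u)\cup\{o_u\},\qquad\{f_{u0},f_{u1},o_u\}. \tag{7}$$
The last test is $\mathrm{in}(\text{sink }0)\cup\{v^0,s_*\}$, where $s_*$ is one more wire.

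Let $q$ be the number of tests, which is at most the number of wires. Let $q_i$ be the number of tests containing variable $i$. Define $\mathrm{Viol}(v)=\sum_S|v(S)-1|$, summed over tests.

**Lemma 7.** *If $v\ge0$ agrees with a bit string $e$ on $I$, then $\mathrm{Viol}(v)\ge v^0(1-\mathrm{Dec}(e))$. If $v^0\in\{0,1\}$, some choice of wires in $\{0,1\}$ attains equality.*

### 5.3. The Inventory Instance

There is one product for each variable, and one *peak* product. Let $n$ be the total number. Put
$$M=2An+P+1,\qquad \rho=\frac1{20q},\qquad I^+=I\cup\{0\}.$$
Let $u^i=n$ for private positions and $u^i=1$ for public positions. Demands not listed below are zero.

| Period | Demand |
|---|---|
| 1 | Draw $\omega$ uniformly. Block products outside $I(\omega)$ have demand $n$. |
| 2 | Draw $\xi$. Product $i\in I$ has demand $u^i-\xi^i$. Independently, the bet has demand 0 or 1 with equal probability. |
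| 3 | Draw $S$, equal to each test with probability $\rho$ and to $I^+$ with probability $19/20$. Non-peak products outside $S$ have demand 1. |
| 4 | The peak product has demand $M-1$. |

Holding costs are zero. The margins are 6 for block products, 18 for key and public products, 2 for the peak product, and $\rho q_i/(1-\rho q_i)$ for wire $i$. For $i\in I^+$, define
$$\kappa^i=\tfrac{19}{10}+\rho q_i-b^i\rho(q-q_i).$$
The margin of the bet solves the linear equation $b^0=12+\kappa^0+\rho/2$, which gives $0<b^0<14$. Hence $1\le\kappa^i\le39/20$ for all $i\in I^+$.

Let $z=y_2^0\wedge1$ be the amount that the firm bets.

**Lemma 8.** *There is a constant $\Pi_0$ such that, in each season, every policy has expected profit at most*
$$\Pi_0+\frac\rho4\,\mathbb E\big[z(2F(\omega)-1)\big].$$
*For any rule that chooses $z\in\{0,1\}$ from the past and $\omega$, some policy attains equality. That policy needs no other knowledge of $F$, and it learns $F(\omega)$ from its sales.*

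The clairvoyant therefore bets $z=F(\omega)$, and every algorithm satisfies
$$\mathcal R_K\ge\frac\rho4\sum_{\text{seasons}}\mathbb E\,|z-F(\omega)|, \tag{8}$$
with equality for the policies in Lemma 8.

*Proof of Theorem 3.* (a) Call a private product *visible* if $y_2^i\ge n-1$. Any other private product sells out and loses sales in period 2, whatever $\xi^i$ is. Since $n\ge3A+P+2$, we have $M\le n^2$ and $(2A+1)(n-1)>M$. Thus at most $2A$ private products are visible, and they are chosen before $\xi$ is drawn. By Lemma 6(c), the algorithm's observations and inventory in one season can be simulated within distance $2^{-k}$, using one query to $F$.

Now suppose we have query access to an unknown function $O$. Choose one of the $K$ seasons uniformly. Simulate the algorithm, with $O$ in place of $F$, until it has placed its bet $z$ in that season. Then query $O(\omega)$ and accept with probability $|z-O(\omega)|$.

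If $O$ is uniformly random, then $\omega$ was queried earlier with probability at most $K2^{-k}$. So we accept with probability at least $1/2-K2^{-k}$. If $O=F$, the acceptance probability is within $K2^{-k}$ of the average of $\mathbb E|z-F(\omega)|$ over seasons and over $F$.

By Assumption 2, this average is at least $1/3$ for large $k$. By (8), some $F$ has $\mathcal R_K\ge K\rho/12\ge K/(240n)$. For the strong form, take $c_1$ small enough that the simulation runs in time $\exp(k^{c_0})$ and $K2^{-k}\to0$.

(b) Use the policy of Lemma 8 with the halving rule (see Littlestone 1988). That is, keep all arrays $(g_{l,\beta})$ that satisfy (5) at every $\omega$ seen so far, and bet according to their majority. Each wrong bet removes at least half of them. There are $120^{2L}$ arrays, so there are at most $14L$ wrong bets. Since $q\ge L$, equality in (8) gives $\mathcal R_K\le14L\rho/4<1$. $\blacksquare$

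## 6. Extensions

**Removing one ingredient.** Theorem 1 shows that the lower bound needs censoring. It also needs each of the other three features.

- *Independent products.* Stock each product alone up to $M$ for $N'$ seasons. Combining the records gives $N'$ uncensored samples of each $P_t$. The proof of Theorem 1, with $N'=\lceil K^{2/3}\rceil$, gives regret $BM\,\mathrm{poly}(n)K^{2/3}$ up to logarithms, in polynomial time for fixed $T$.
- *Separate storage limits.* The problem splits into single-product problems, each covered by the previous case.
- *Stationary demand.* A maximizer of the expected one-period profit can be repeated in every period, so it is optimal. It depends only on the marginals, and the same experiments suffice.

**Carry-over between seasons.** Theorem 3(a) does not rely on salvage between seasons. Add a fifth period in which every non-peak product has demand 1. The policy of Lemma 8 can meet all of this demand and finish empty. The upper bound in that lemma does not use $x_1=0$. Hence (8) remains valid when inventory carries over forever.

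**Positive holding costs and longer seasons.** Holding costs of at most $\rho/(400M)$ change any season's profit by at most $\rho/100$. So Theorem 3(a) holds for them with a different constant. Appending periods with zero demand extends Theorem 3 to every $T\ge4$.

# Electronic Companion

## EC.1. Learning from Demand Data – Proof of Theorem 1

*Proof of Lemma 1.* We use backward induction. By the claim for $t+1$, the slope of $r(y,d)+V_{t+1}((y-d)^+)$ in each $y^i$ lies in $[-B-2B(T-t),\,B]$.

Let $y$ be optimal at $x$, and put $\Delta=\|(x'-x)^+\|_1$. Raising $y$ to $y\vee x'$ adds at most $\Delta$ units. Since $x'\in\Gamma$, we can then return to $\Gamma$ by removing at most $\Delta$ units while staying above $x'$. The two changes lose at most $(B+2B(T-t))\Delta+B\Delta$. $\blacksquare$

*Proof of Theorem 1.* After $N'\ge1$ seasons, replace each $P_t$ in (1) by its empirical law, and act optimally for the resulting functions $\hat Q_t$. Each decision is a linear program on a scenario tree with at most $(N')^T$ leaves. In that program sales may be relaxed to be at most $y\wedge d$, because selling more is never worse by Lemma 1.

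Let $\Delta_t$ be the supremum over $y\in\Gamma$ of the absolute difference between the empirical and true means of $r(y,D_t)+V_{t+1}((y-D_t)^+)$. This function is bounded by $TBM$ and is $2TB$-Lipschitz in $\|\cdot\|_1$. Hoeffding's inequality on a grid of spacing $M/(nN')$ gives
$$\mathbb E\Delta_t=O\Big(TBM\sqrt{n\log(2nN')/N'}\Big).$$
By induction, $\|\hat Q_t-Q_t\|_\infty\le\sum_{u\ge t}\Delta_u$. The next season therefore loses at most $2T\sum_t\Delta_t$. Sum over $N'<K$, and order nothing in the first season. $\blacksquare$

## EC.2. Proof of Lemma 2 – Lagrangian Cuts

*Proof of Lemma 4.* We first show that each $U^i$ is concave, has slopes in $[-2(T-t+1),0]$, and satisfies $0\le U^i(0)\le2(T-t+1)$.

Suppose this holds at $t+1$. The function $y\mapsto r^i(y,d)+U_\sigma^i((y-d)^+)$ has slope $b^i$ up to $d$, and nonpositive, nonincreasing slopes afterwards. Hence $\psi^i$ is concave, has slopes in $[-1-2(T-t),1]$, and takes values in $[-2T,2T]$. The claim at $t$ now follows from (4) and $0\le\lambda\le1$.

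We prove (a) and (b) by backward induction.

(a) For $y\le\bar a^i$, replacing $d^i$ by $\tilde D^i_t$ does not change the right side of (3). By concavity, for all $y\in[0,1]$,
$$\psi^i(y;\sigma,d^i)\ge r^i(y,\tilde D_t^i)+U_\sigma^i((y-\tilde D_t^i)^+).$$
The estimated and true means of $\psi^i$ differ by at most $4T\zeta$. Summing over products gives
$$\varphi_j(y)\ge\mathbb E\big[r(y,\tilde D_t)+U_\sigma((y-\tilde D_t)^+)\big]-4Tn\zeta .$$
If $y\ge x$ and $\|y\|_1\le C$, then (4) gives $U(x)\ge\bar\varphi(y)+\lambda(C-\|y\|_1)\ge\bar\varphi(y)$. Apply the induction hypothesis to each $U_\sigma$ and maximize over $y$.

(b) As a function of $\lambda\ge0$, the quantity $\mathbb E_\mu U$ is the Lagrangian dual of $\max_{y\in\mathcal Y(\mu)}\mathbb E_\mu\bar\varphi(y)$. It is nondecreasing for $\lambda\ge1$, because $y=x$ then attains the maximum in (4). Linear programming duality gives
$$\mathbb E_\mu U=\max_{y\in\mathcal Y(\mu)}\mathbb E_\mu\bar\varphi(y).$$

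Rule (2) is follow-the-regularized-leader in the norm $\|y\|=(\mathbb E_\mu\|y\|_2^2)^{1/2}$, which is at most 1 on $\mathcal Y(\mu)$. For any sequence of $J$ concave $G$-Lipschitz payoffs and the regularizer $\frac\Lambda2\|y\|^2$, the regret of this rule is at most $\Lambda/2+JG^2/\Lambda$ (Shalev-Shwartz 2012, Theorem 2.11). Here $G=2T\sqrt n$ and $\Lambda=2Tn/\gamma$, so the regret per round is at most $3T\gamma$. Rounding $s$ costs at most $2Tn\eta\le2T\gamma$. Therefore
$$\mathbb E_\mu U\le\frac1J\sum_j\mathbb E_\mu\varphi_j(x\vee s_j)+5T\gamma .$$
Under $\mu$ we have $x\vee s_j\le\bar a$, so the linear extension is not used. Thus $\mathbb E_\mu\varphi_j(x\vee s_j)$ equals the estimated profit in period $t$ plus $\hat{\mathbb E}[\mathbb E_{\mu_\sigma}U_\sigma]$. The induction hypothesis completes the proof. $\blacksquare$

*Proof of Lemma 2.* By Lemma 1, rounding demand changes the expression inside the expectation in (1) by at most $2Tn\eta\le2T\gamma$. It therefore changes the optimal value by at most $2T^2\gamma$.

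Next, multiply all levels of a policy by $C$. The result is feasible for capacity $C$, since $(Cy-d)^+\le C(y-d)^+$. By concavity, $r(Cy,d)\ge Cr(y,d)$. Hence $W_1(0)\ge V_1(0)-2T^2\gamma-T\gamma$.

At the root, Lemma 4 gives $\hat\Pi\ge W_1(0)-9T^2\gamma$. The profit of one product over a season lies in $[-T,T]$. By (P4), the true expected virtual profit is at least $\hat\Pi-2nT^2\zeta\ge\hat\Pi-2T^2\gamma$. Adding the losses proves the lemma. $\blacksquare$

## EC.3. Proof of Lemma 3 – Conditioning on Sentinels

*Proof of Lemma 5.* Assume $\theta\ne0$. Generate the sentinels by drawing independent uniform points $\alpha_1,\dots,\alpha_m$ from $\Omega$ and taking the products of the first $\ell$ points. Let $\mathcal A_\ell$ be generated by all these points and by the signal that uses $\ell$ sentinels. These $\sigma$-fields increase with $\ell$. Since $\theta\le\bar a$, the variable $X_{\alpha_{\ell+1}}$ is $\mathcal A_{\ell+1}$-measurable.

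An indicator has variance at most $1/4$. By the Cauchy–Schwarz inequality, for each $\alpha$,
$$4\,\mathrm{Cov}(X_\alpha,X_{\alpha_{\ell+1}}\mid\mathcal A_\ell)^2\le\mathrm{Var}\big(\mathbb E[X_\alpha\mid\mathcal A_{\ell+1}]\,\big|\,\mathcal A_\ell\big).$$
The expectations of the right side sum over $\ell<m$ to at most $\mathrm{Var}(X_\alpha)\le1/4$.

The point $\alpha_{\ell+1}$ is uniform and independent of the demand and the first $\ell$ points. So for uniform $\alpha$, $\alpha'$ and $\ell$, the mean squared conditional covariance is at most $1/(16m)$. Apply Jensen's inequality and the fact that $\Omega$ has measure at most $T$. $\blacksquare$

*Proof of Lemma 3.* Fix $t$ and put $Z=\|y_t\|_1$. Let $\mathcal G$ consist of the tree and the path through it, up to the choice of round in period $t$.

*Conditional mean.* Under the belief at the current call, the mean of $Z$ is at most $C$. By (P4), the true and estimated joint laws of the path and $x_t^i$ are within $T\zeta$, and so are the laws of the path alone. Hence the true conditional law of $x_t^i$ is within $2T\zeta$ of $\mu^i$ on average. It follows that
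$$\mathbb E\big(\mathbb E[Z\mid\mathcal G]-C\big)^+\le2nT\zeta=2T\gamma^2 .$$

*Conditional variance.* Given $\mathcal G$, the base-stock vectors are fixed. The demands $\tilde D_1,\dots,\tilde D_{t-1}$ are independent, each conditioned only on its own signal.

Fix all of them except $\tilde D_u$. Then $Z=\sum_if^i(\tilde D_u^i)$, where each $f^i$ is 1-Lipschitz. By (P2), $f^i$ is constant beyond the value $\theta^i$ of period $u$. Thus $Z$ equals a constant plus $\int_\Omega\chi(\alpha)X_\alpha\,d\alpha$, with $|\chi|\le1$. Its variance in $\tilde D_u$ is at most the double integral in Lemma 5.

That lemma applies to the round used in period $u$. Indeed, whether a given round is used depends only on earlier demands, on the uniform choices of rounds, and on draws made before its own sentinels. The Efron–Stein inequality now gives
$$\mathbb E\,\mathrm{Var}(Z\mid\mathcal G)\le\frac{T^3}{4\sqrt m}=\frac{T^3\gamma^3}4 .$$

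Apply the Markov and Chebyshev inequalities to the two displays, each at level $\gamma/4$. This gives $\mathbb P(Z>C+\gamma/2)\le8T\gamma+4T^3\gamma\le12T^3\gamma$. Sum over $t$. $\blacksquare$

## EC.4. Proofs for the Lower Bound

*Proof of Lemma 6.* (a) Only the masked bits need an argument. Each payload bit belongs to a share, so it is uniform, and it is independent of its mask.

(b) The bit $\omega_j$ is the sum of the two markers of block $(j,1)$ in $e$. Each bit of payload $(j,\omega_j)$ is a masked bit plus an inner product of bits of $e$. Each bit of label $(j,\omega_j)$ is a sum of $k$ such payload bits.

Recover the $L$ permutations one at a time, keeping their running product. The factors $\pi_l$ cancel, so (5) gives $F(\omega)$. This procedure stores a constant number of counters and bits. Its configurations form a branching program of polynomial size, and it reads at least $L$ bits.

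(c) Call one of the strings $R_0$, $R_{j\beta}$ *exposed* if fewer than $\tau$ of its positions lie outside the given set. Call payload $(j,\beta)$ *open* if both $R_{j\beta}$ and $R_0$ are exposed. If $k+1$ payloads were open, the set would have size at least
$$(A-\tau)+(k+1)(N-\tau)=2A+\tau-2k>2A .$$
So at most $k$ payloads are open. Add all positions of exposed strings to the set, and call the remaining bits of the $R$ strings *hidden*.

Consider the rows belonging to payloads that are not open, restricted to the hidden bits. Each is independently uniform on a coordinate subspace of dimension at least $\tau$. There are at most $\nu$ of them. They are therefore linearly independent except with probability at most $\sum_{i<\nu}2^{i-\tau}<2^{-k}$.

Condition on such rows, on all payloads, and on the private bits that are not hidden. The masked bits of the payloads that are not open are then independent and uniform. Hence the observed bits depend on the permutations $g_{l,\beta}$ only through the open payloads. There are two cases.

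*Case 1: for some $j$, neither payload $(j,0)$ nor $(j,1)$ is open.* Every label lacks a share. The law of the open payloads does not depend on the permutations.

*Case 2: the open payloads are $(j,\omega'_j)$, $j\le k$, for some $\omega'$.* Each label $(j,1-\omega'_j)$ lacks a share, so its other shares are uniform. The labels $(j,\omega_j')$ together form a sequence that is uniform among all sequences with product (5). So the law of the open payloads depends only on $F(\omega')$.

The sampler queries $F(\omega')$ in Case 2 and uses the value 0 in Case 1. It sets $g_{1,0}=g_{1,1}$ to the product that (5) prescribes for this value, and sets all other permutations to the identity. It then draws $\xi$ as in Section 5.1. The rows have the same law in both experiments, and the outputs have the same conditional law whenever the rows considered above are independent. $\blacksquare$

*Proof of Lemma 7.* For equality, set the arc wires to 1 on the computation path of $e$ and to 0 elsewhere. Set $c_u=1-e^i$, and set $o_u=1$ exactly at nodes off the path. The wires $s$ then complete every test to a sum of 1. The only exception is the last test, whose sum is 2 if $v^0=1$ and $\mathrm{Dec}(e)=0$.

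For the inequality, suppose $\mathrm{Dec}(e)=0$. At a node on the computation path, the wire of the arc not taken is at most the total violation of the tests (6). By (7), the two outgoing wires sum to at least the incoming path wire, minus the violations of those two tests. At the source, they sum to at least 1 minus the violation of its test.

Follow the path to sink 0. The wire of its last arc is at least 1 minus the violations of the tests at the nodes on the path. Each test is counted at most once. The last test then gives $v^0\le\mathrm{Viol}(v)$. $\blacksquare$

*Proof of Lemma 8.* We bound the last two periods first.

*Periods 3 and 4.* Put $v^i=y_3^i\wedge1$. The expected profit in period 3 is $\sum_ib^i\,\mathbb P(i\notin S)v^i$, summed over non-peak products. At least $v(S)$ units of these products remain, so the profit in period 4 is at most $2(M-1)-2(v(S)-1)^+$.

Use $2a^+=|a|+a$ when $S$ is a test, and $a^+\ge a$ when $S=I^+$. The linear terms in the wires cancel by the choice of their margins. The expected profit in the two periods is therefore at most a constant minus
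$$G(v)=\sum_{i\in I^+}\kappa^iv^i+\rho\,\mathrm{Viol}(v).$$

The slope of $G$ in each $v^i$ with $i\in I$ is within $1/20$ of $\kappa^i$, so it lies in $[0,2]$. If $e^i=1$, the leftover from period 2 is $(y_2^i-u^i+1)^+$. Thus $(e^i-v^i)^+\le e^i(u^i-y_2^i)^+$. Changing $v$ to $e$ on $I$ and applying Lemma 7 gives
$$G(v)\ge\sum_{i\in I}\kappa^ie^i+\big(\kappa^0+\rho(1-F(\omega))\big)v^0-2\sum_{i\in I}e^i(u^i-y_2^i)^+. \tag{EC.1}$$
The mean of the first sum depends on neither the policy nor $F$.

*Periods 1 and 2.* Add the nonnegative quantity $6(M-\|y_2\|_1)$ to the profit. With (EC.1), the resulting bound is a constant plus one term for each product.

- *Block product $i$.* Put $\Delta=(n-y_1^i)^+$. Period 1 yields $3(n-\Delta)$ in expectation. The period 2 term is $-6(y_2^i-D_2^i)^+$. When $i\in I(\omega)$ we have $y_2^i\ge y_1^i$, so this term is at most $-6e^i(1-\Delta)$. The term from (EC.1) is at most $2e^i\Delta$. The bit $e^i$ has mean $1/4$ and is independent of $\Delta$. Given $\Delta$, the expected total is at most $3n-\tfrac32-\Delta\le3n-\tfrac32$.
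- *Key or public product $i$.* At $y=y_2^i$, the expected total is $18\,\mathbb E[y\wedge D_2^i]-6y+(u^i-y)^+$. Its slope is at least 2 below $u^i$ and equals $-6$ above. It is largest at $y=u^i$.
- *The bet.* Period 2 contributes at most $(b^0/2-6)z$. With probability $1/2$ there is no demand, and then $v^0\ge z$. The expected total is at most
$$\Big(\frac{b^0}2-6-\frac{\kappa^0+\rho(1-F(\omega))}2\Big)z=\frac\rho4\,z\,(2F(\omega)-1).$$
- *Wires and the peak product.* Each contributes $-6y_2^i\le0$.

Summing these bounds gives the inequality and defines $\Pi_0$.

*Equality.* Consider the following policy.

1. In period 1, stock $n$ units of every block product. The sales reveal $\omega$.
2. In period 2, hold $u^i$ units of each $i\in I(\omega)$ and $z$ units of the bet. Also hold $1-z$ units of one block product outside $I(\omega)$, which are sure to sell. The warehouse is exactly full. The leftover on $I$ is $e$, which reveals $F(\omega)=\mathrm{Dec}(e)$.
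3. In period 3, order only the wires given by Lemma 7. All levels are at most 1, so they fit. The markers ensure that $v(I^+)\ge1$.
4. In period 4, fill the remaining space with the peak product.

Every inequality above is an equality for this policy. $\blacksquare$
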